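# High-accuracy decentralized flow control for multi-rate multicast, up to a small reweighting of the clients

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information centric networking (ICN); Multi-rate multicast; Distributed concave optimization; Backward error; Warm start

## Abstract

Adaptive video streaming over ICN leads to a utility maximization problem in which each flow loads a link with the largest rate among its clients. Wang et al. (2020) gave a distributed algorithm for it whose iteration count is quadratic in the inverse of the gap. Local algorithms cannot reduce the ordinary gap faster than $1/T$ in $T$ rounds. We show that this barrier disappears if the weight of each client may change by a factor in $[1-\mu,1+\mu]$.

Suppose that the utilities are continuous, concave and nondecreasing, that paths have at most $L$ links, and that each link solves a one-constraint concave problem exactly in each round. After $O(L\mu^{-1}\log^3(2/\varepsilon))$ rounds, our algorithm returns a feasible allocation whose gap, for some such weights, is at most $\varepsilon$ times the total utility range. The round count does not depend on the network size, the capacities or any condition number. We also prove that $\Omega(\mu^{-1}\log(\mu/8\varepsilon))$ rounds are necessary, already for $L=2$. The main tool is a bidding algorithm whose $O(1/T)$ error is nearly linear in the $\ell_1$ utility distance from an arbitrary starting point to the optimum.

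## 1. Introduction

Video accounts for most Internet traffic, and many viewers request the same content at nearly the same time. ICN exploits this overlap by aggregating requests and caching data in routers. With layered encoding, a single flow can then serve several clients at different rates. The clients must agree on these rates by talking only to the links on their paths.

Wang et al. (2020) model this task as a non-smooth concave program, called **P1**, and solve it by a distributed switching mirror descent algorithm (DSMDA). Their main result, Theorem 2 of that paper, bounds an averaged gap by $\Theta h$ after $2\sigma/h^2$ iterations. Here $h$ is the step size, $\Theta$ bounds the constraint subgradients, and $\sigma$ is a Bregman radius of the whole rate domain. This guarantee has two weaknesses:

1) High accuracy is expensive. Since the gap is a sum over all clients, high accuracy is needed before the bound says anything about a small group of them.
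2) The radius $\sigma$ grows with the network, even if the rates of the previous time slot are almost right.

We address both under the assumptions of Section 4. The contributions are as follows.

(1) We design a Self-Scaling Bidding Algorithm (SSBA), whose output is feasible after any number $T$ of rounds. Apart from a tunable additive term, logarithms and a path-length factor, its gap is the $\ell_1$ utility error of its starting point divided by $T$ (Theorem 1).

(2) Our main result is an Anchored Refinement Algorithm (ARA) built on SSBA. In $O(L\mu^{-1}\log^3(2/\varepsilon))$ rounds it solves, to normalized accuracy $\varepsilon$, an instance in which *every* client's weight is within $\mu$ of its true value 1. The capacities are not perturbed (Theorem 2).

(3) We prove that, for constant $L\ge2$ and $\varepsilon\le\mu^2/64$, this round count is optimal up to a factor $O(\log^2(1/\varepsilon))$ (Theorem 3).

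Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the algorithms, Section 6 states the results, and Section 7 concludes. The longer proofs are in the appendices. The study is theoretical, and it does not treat the later stage in which video representations are selected.

## 2. Related work

### 2.1. Distributed flow control

Kar et al. (2002) and Deb and Srikant (2004) gave decentralized controllers for multi-rate multicast with asymptotic guarantees. Beck et al. (2014) obtained an $O(1/T)$ rate for unicast with strongly concave utilities. Yu and Neely (2017) obtained this rate for general convex programs, a class that contains P1. However, their bound involves a network-wide Lipschitz constant and a squared Euclidean distance, and the constraints hold only approximately.

Width-independent methods reduce the dependence on the instance to logarithms. They are known for fair utilities under linear packing constraints (Diakonikolas et al., 2020). For logarithmic utilities, Criado et al. (2022) reach an error of $\eta$ per client in $\tilde O(1/\eta)$ rounds. Recently, Diakonikolas and Kornowski (2026) solved packing and covering linear programs to relative error $\eta$ in $\tilde O(1/\eta)$ parallel iterations. These bounds remain polynomial in $1/\eta$. Moreover, writing a multi-rate constraint as packing constraints takes one row for every choice of one client per flow.

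Linear convergence is known under error bounds (Necoara and Nedelcu, 2014; Applegate et al., 2023), but its rate depends on a condition number of the whole instance.

### 2.2. Perturbed optimality and warm starts

The notion closest to ours is that of a certified algorithm (Makarychev and Makarychev, 2020), which returns an optimum of a perturbed instance. It grew out of the stability concept of Bilu and Linial (2012). For assignment problems, the auction algorithm (Bertsekas, 1988) gives a guarantee of a similar kind. To our knowledge, no such guarantee with a size-independent round count was known for P1.

Predictions with $\ell_1$ error have been used for sequential maximum flow (Davies et al., 2023). Boyar et al. (2025) study predictions for distributed graph problems.

Our design borrows several ideas.

- The bids are capped versions of the exponential multiplier method (Tseng and Bertsekas, 1993). The use of entropy to obtain a $1/T$ rate with logarithmic dimension dependence in $\ell_\infty$ geometry is related to Sherman (2017).
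- The target update is a two-sided exponentiated gradient step (Kivinen and Warmuth, 1997), analysed for an unknown comparator as in parameter-free learning (Orabona and Pál, 2016).
- Its damping at record values resembles the capital insurance of Dawid et al. (2011).
- ARA combines the penalty of Ekeland (1974) with repeated re-centring, as in recursive regularization (Allen-Zhu, 2018).

## 3. Scenario description

Consider a network of $M$ separate cells. In each cell a link of capacity 1 carries two flows, each with one client of utility $g(x)=x$ on $[0,1]$. An allocation that leaves one cell idle and is optimal elsewhere has relative gap $1/M$. A relative error bound of order $1/T$ excludes this outcome only after about $M$ rounds, although two viewers receive nothing.

Now allow each client's weight to vary in $[1/2,3/2]$. The idle cell still causes a gap of at least $1/2$, whatever weights are chosen. So a very small gap for slightly wrong weights excludes local failures that a moderately small gap for the true weights permits. Theorem 2 excludes this one after $O(\log^3 M)$ rounds, and it applies equally when the cells are coupled.

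## 4. Problem formulation

### 4.1. Multi-rate flow control

Client $i$ belongs to a flow $\phi(i)$ and uses a set $p_i$ of $\ell_i$ links, where $1\le\ell_i\le L$. Link $l$ has capacity $c_l$, client set $C_l$ and flow set $F_l$. Rates lie in $I=[d_{\min},d_{\max}]$. The problem is

$$\textbf{P1:}\qquad \max\ f(x)=\sum_i g_i(x_i)\quad\text{s.t.}\quad \sum_{j\in F_l}\ \max_{i\in C_l:\,\phi(i)=j}x_i\le c_l\ \ \forall l,\qquad x_i\in I\ \ \forall i .$$

We assume that each $g_i$ is continuous, concave and nondecreasing on $I$, and that the feasible set $X$ is nonempty. Let $f^*$ be the optimal value. Fix numbers $R_i>0$ with $R_i\ge g_i(d_{\max})-g_i(d_{\min})$, and put $R=\sum_iR_i$.

Define $Z_l=\{z\in I^{F_l}:\sum_jz_j\le c_l\}$. A vector $x$ with entries in $I$ is feasible exactly when

$$\text{for each } l \text{ there is } z\in Z_l \text{ with } x_i\le z_{\phi(i)} \text{ for all } i\in C_l. \tag{1}$$

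Theorems 1 and 2 use only (1) and the fact that each $Z_l$ is compact and convex. They therefore also cover weighted packing constraints and other convex link regions.

In one *round*, each client sends a message to each link of its path, and the links reply. Local computations are assumed exact.

### 4.2. The reweighted gap

Let $D(x,x')=\sum_i|g_i(x_i)-g_i(x_i')|$. For $x\in X$ and $0\le\mu\le1$, define

$$\Gamma_\mu(x)=\max_{x'\in X}\ \{f(x')-f(x)-\mu D(x',x)\}. \tag{2}$$

Thus $\Gamma_0$ is the ordinary gap.

**Proposition 1.** *$\Gamma_\mu(x)\le\gamma$ if and only if there are weights $\theta_i\in[1-\mu,1+\mu]$ such that*

$$\sum_i\theta_ig_i(x_i)\ \ge\ \max_{x'\in X}\sum_i\theta_ig_i(x_i')-\gamma .$$

**Proof.** The expression in braces in (2) equals $\min_\theta\sum_i\theta_i(g_i(x_i')-g_i(x_i))$. This sum is continuous, linear in $\theta$ and concave in $x'$, and both domains are compact and convex. By the minimax theorem (Sion, 1958), the maximum and the minimum can be exchanged. □

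## 5. Distributed algorithm design

### 5.1. Self-scaling bidding

Each client starts from a predicted rate $\hat x_i\in I$ and a scale $\delta_i>0$. The vector $\hat x$ need not be feasible.

The client keeps a target $a$ for its utility gain over the prediction, and offers each link a decreasing price curve. It raises the target when its prices sum to less than 1, and lowers it when they sum to more. The width $s$ of the curves grows with the largest excursion of the target. In this way each client learns how far it has to move.

**Algorithm 1 (SSBA).** The index $i$ is omitted from a client's private variables.

*Initialization.* Client $i$ sets $S_l=0$ for $l\in p_i$, and

$$\tau^+=1,\qquad\tau^-=\ell_i,\qquad\beta^\pm=1+\frac{2\ln\ell_i}{\tau^\pm},\qquad w^\pm=m^\pm=\delta_i .$$

*For $t=1,\dots,T$:*

1. Client $i$ computes $a=w^+-w^-$, $s=m^++m^-$ and $y_l=e^{-S_l/s}/\sum_{l'\in p_i}e^{-S_{l'}/s}$. It sends to each $l\in p_i$ the curve
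$$b_{il}(u)=\min\{1,\ y_le^{(a-u)/s}\}.$$

2. Link $l$ computes
$$z_l^t\in\arg\max_{z\in Z_l}\ \sum_{i\in C_l}\int_0^{g_i(z_{\phi(i)})-g_i(\hat x_i)}b_{il}(u)\,du \tag{3}$$
and sends $z^t_{l,j}$ to its clients in flow $j$.

3. Client $i$ computes $u_l=g_i(z^t_{l,\phi(i)})-g_i(\hat x_i)$, $\pi_l=b_{il}(u_l)$ and $P=\sum_{l\in p_i}\pi_l$. It adds $u_l$ to $S_l$.

4. For each sign, client $i$ computes $\tilde w=w^\pm\exp(\pm(1-P)/\tau^\pm)$. If $\tilde w\le m^\pm$, it sets $w^\pm=\tilde w$. Otherwise it sets both $w^\pm$ and $m^\pm$ to $m^\pm(\tilde w/m^\pm)^{1/\beta^\pm}$.

*Output.* $x_i(T)=\min_{l\in p_i}\frac1T\sum_{t=1}^Tz^t_{l,\phi(i)}$.

### 5.2. Anchored refinement

ARA charges each client for moving away from its previous utility, and increases the charge slightly at each stage. The increase forces the next optimum to lie close to the current point in the distance $D$. This is the situation in which SSBA is accurate.

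**Algorithm 2 (ARA).** The inputs are $\mu,\varepsilon\in(0,1]$ and any $x^0\in X$, for example $x^0=d_{\min}\mathbf 1$. Set

$$K=\lceil\log_2(2/\varepsilon)\rceil,\qquad \kappa=L+2\ln L,\qquad T=\left\lceil\frac{8K\kappa\ln(1+2/\varepsilon)}{\mu}\right\rceil,\qquad\mu_k=\frac{K+k}{2K}\,\mu .$$

For $k=1,\dots,K$, let $x^k$ be the output of $T$ rounds of SSBA with prediction $x^{k-1}$, scales $\delta_i=\varepsilon R_i$ and utilities

$$g_i^k(z)=g_i(z)-\mu_k\,|g_i(z)-g_i(x_i^{k-1})| .$$

Return $x^K$.

## 6. Main theoretical results

### 6.1. Convergence analysis

We begin with SSBA.

**Theorem 1.** *For every $T\ge1$, the output $x(T)$ of SSBA is feasible. For every $x\in X$, with $\Delta_i=g_i(x_i)-g_i(\hat x_i)$,*

$$f(x)-f(x(T))\le\frac1T\sum_i\left[5\delta_i\ln\ell_i+\kappa_i|\Delta_i|\ln\Big(1+\frac{|\Delta_i|}{\delta_i}\Big)\right], \tag{4}$$

*where $\kappa_i=1+2\ln\ell_i$ if $\Delta_i\ge0$, and $\kappa_i=\ell_i+2\ln\ell_i$ otherwise.*

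**Proof.** See Appendix A. □

The algorithm does not know the errors $\Delta_i$, and choosing $\delta_i$ too small costs only a logarithm. Even without a prediction, (4) improves the $\Theta\sqrt{2\sigma/T}$ guarantee of DSMDA to the order $1/T$, with exact feasibility.

**Corollary 1.** *Suppose that each link carries at most $n$ flows. With $\hat x=d_{\min}\mathbf 1$, and scales that each client computes from $n$ and its own path,*

$$f^*-f(x(T))\le\frac{5\ln L+(1+2\ln L)\ln(1+n)}{T}\,\big(f^*-f(d_{\min}\mathbf 1)\big).$$

**Proof.** No feasible rate of client $i$ exceeds

$$\bar x_i=\min\Big\{d_{\max},\ \min_{l\in p_i}\big(c_l-(|F_l|-1)d_{\min}\big)\Big\}.$$

Take $\delta_i=(g_i(\bar x_i)-g_i(d_{\min}))/n$. A client with $\delta_i=0$ has constant utility on $X$. It bids zero and drops out of all sums in Appendix A.

The rates $d_{\min}+(\bar x_i-d_{\min})/n$ are feasible, so concavity gives $\sum_i\delta_i\le f^*-f(d_{\min}\mathbf 1)$. Now apply (4) to an optimal $x$, for which $0\le\Delta_i\le n\delta_i$. □

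The next theorem is our main result.

**Theorem 2.** *ARA runs for $KT=O(L\mu^{-1}\log^3(2/\varepsilon))$ rounds and returns a feasible $x^K$ with*

$$\Gamma_\mu(x^K)\le\varepsilon R. \tag{5}$$

*Equivalently, $x^K$ is within $\varepsilon R$ of optimal for P1 with utilities $\theta_ig_i$, for some weights $\theta_i\in[1-\mu,1+\mu]$. In addition,*

$$D(x^K,x^0)\le\frac2\mu\big(f(x^K)-f(x^0)\big)+\frac{\varepsilon R}4 . \tag{6}$$

**Proof.** See Appendix B. □

The bound (5) has several consequences for the unperturbed problem. For a set $A$ of clients, write $U_A(x)=\sum_{i\in A}(g_i(x_i)-g_i(d_{\min}))$.

**Corollary 2.** *Let $\mu\le1/2$, and let $x$ be the output of ARA.*

*(a) For every set $A$, and every $x'\in X$ that lowers no utility outside $A$,*
$$(1-\mu)U_A(x')\le(1+\mu)U_A(x)+\varepsilon R.$$

*(b) If each $\exp(g_i/\omega_i)$ is concave for some $\omega_i>0$, and $W=\sum_i\omega_i$, then*
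$$f^*-f(x)\le8\mu^2W+2\varepsilon R.$$

*(c) If some $x^*$ is optimal for all weights in $[1-2\mu,1+2\mu]$, then*
$$f^*-f(x)\le2\varepsilon R\qquad\text{and}\qquad D(x,x^*)\le\varepsilon R/\mu.$$

**Proof.** See Appendix C. □

Part (a) is informative even for small groups, because decreasing $\varepsilon$ is cheap.

Part (b) covers both utilities named by Wang et al. (2020): $\omega\ln x$ with $d_{\min}>0$, and $4.75-4.5e^{-0.77x}$ with $\omega=4.5$. For $\eta\le1$ it gives a gap of $\eta W$ in

$$O\big(L\eta^{-1/2}\log^3(2+R/(\eta W))\big)$$

rounds. The corresponding dependence for DSMDA is $\eta^{-2}$.

Part (c) shows that, on stable instances, the true problem is solved in a number of rounds polylogarithmic in $1/\varepsilon$.

### 6.2. Complexity analysis

A client performs $O(\ell_i)$ operations per round. Each curve is described by the two numbers $a+s\ln y_l$ and $s$, and each link replies with one number per flow. The link must also know the utility and the prediction of each of its clients, which are sent once per call of SSBA.

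Problem (3) is a separable concave maximization with one budget constraint, that is, a water-filling problem. It is more work than the subgradient evaluation of DSMDA.

No step aggregates information over the network. Clients and links can therefore run without a common clock, by numbering their messages and waiting for their neighbours (Awerbuch, 1985). We make no claim about updates that use stale messages.

The following lower bound allows messages of any size.

**Theorem 3.** *Let $0<\mu\le1/4$ and $T\ge1$. For every $T$-round algorithm with feasible output $x$, possibly randomized, there is an instance with $L=2$, linear utilities and $R_i=g_i(d_{\max})-g_i(d_{\min})$ on which*

$$\mathbb E\,\Gamma_\mu(x)\ge\frac{\mu R}{8}e^{-5\mu T},\qquad \mathbb E\,[f^*-f(x)]\ge\frac{\mu R}4e^{-5\mu T}. \tag{7}$$

*Hence guaranteeing (5) requires $T\ge\frac1{5\mu}\ln\frac{\mu}{8\varepsilon}$.*

**Proof.** See Appendix D. □

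Taking $\mu=1/(4T)$ in (7) gives an ordinary gap of at least $R/(56T)$. So the order $1/T$ in Theorem 1 is optimal, and the reweighting in Theorem 2 cannot be removed.

### 6.3. Time varying adaptation

Suppose that capacities and paths change between time slots, while the $N$ clients and their utilities stay the same. Assume that every slot satisfies the assumptions of Section 4.

SSBA can use the old rates as its prediction. Let $R_{\max}=\max_iR_i$ and $\delta_i=R_{\max}/N$. If a new optimum differs from the old rates at only $k\ge1$ clients, then (4) gives a gap of $O(kLR_{\max}\ln(1+N)/T)$.

ARA also limits quality switching. At the start of slot $q$, lower the old rates $x[q-1]$ by any rule that restores feasibility, and let $J_q$ be the utility lost. Run ARA from that point to obtain $x[q]$. By (6) and the triangle inequality,

$$D(x[q],x[q-1])\le J_q+\frac2\mu\big(f(x[q])-f(x[q-1])+J_q\big)+\frac{\varepsilon R}4 .$$

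The total change of utilities over $Q$ slots is therefore at most

$$\Big(1+\frac2\mu\Big)\sum_qJ_q+\frac{2R}\mu+\frac{Q\varepsilon R}4,$$

while (5) holds in every slot.

## 7. Conclusion

For multi-rate multicast flow control with nondecreasing concave utilities, the worst-case ordinary gap of a local algorithm decays no faster than $1/T$. After a reweighting of each client by at most $\mu$, normalized accuracy $\varepsilon$ takes only $O(L\mu^{-1}\log^3(2/\varepsilon))$ rounds, on networks of any size and with exact feasibility.

Two questions remain open. One is the factor $\log^2(1/\varepsilon)$ between the upper and lower bounds. The other is whether the factor $L$, which comes only from downward moves in (4), can be made logarithmic.

## Appendix A. Proof of Theorem 1

The average of $z_l^1,\dots,z_l^T$ lies in $Z_l$, so $x(T)$ is feasible by (1).

Fix $x\in X$. We prove one inequality for each link and one for each client, and then add them.

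**Lemma 1.** *In every round and for every link $l$, we have $\sum_{i\in C_l}\pi_{il}(u_{il}-\Delta_i)\ge0$.*

**Proof.** Let $\Phi_i(u)=\int_0^ub_{il}$. This function is nondecreasing and continuously differentiable, with $\Phi_i'(u_{il})=\pi_{il}$.

Choose $z'\in Z_l$ for $x$ as in (1), and let $0<\alpha\le1$. Since $g_i$ is concave and nondecreasing, the gain of client $i$ at $(1-\alpha)z^t_l+\alpha z'$ is at least $u_{il}+\alpha(\Delta_i-u_{il})$. Optimality in (3) then gives

$$\sum_{i\in C_l}\Phi_i\big(u_{il}+\alpha(\Delta_i-u_{il})\big)\le\sum_{i\in C_l}\Phi_i(u_{il}).$$

Subtract the right side, divide by $\alpha$, and let $\alpha\to0$. □

Now fix a client and omit its index. Put $\lambda=\ln\ell$. Note that $0<P\le\ell$, and that

$$E(P):=(P-1)\ln P\ \ge\ \frac{(P-1)^2}{\max\{P,1\}}\ \ge\ 0. \tag{A.1}$$

Define

$$M_s(S)=s\ln\Big(\frac1\ell\sum_le^{-S_l/s}\Big).$$

Then $M_s(0)=0$ and $M_s(S)\ge-\min_lS_l-\lambda s$. By the power mean inequality, $M_s(S)$ is nonincreasing in $s$.

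**Lemma 2.** *In every round, with $S$ denoting the state before Step 3,*

$$M_s(S+u)-M_s(S)+\sum_l\pi_lu_l\le-a(1-P)-sE(P).$$

**Proof.** Let $\xi_l=(a-u_l)/s-\ln(\pi_l/y_l)$. Then $\xi_l\ge0$, and $\xi_l>0$ only if $\pi_l=1$. Hence $\pi_l\xi_l=\xi_l$. By the definition of $y$,

$$M_s(S+u)-M_s(S)=-a+s\ln\sum_l\pi_le^{\xi_l}\le-a+s\ln P+s\sum_l\xi_l .$$

Since $\sum_ly_l=1$, the log-sum inequality gives $\sum_l\pi_l\ln(\pi_l/y_l)\ge P\ln P$. Therefore

$$\sum_l\pi_lu_l=aP-s\sum_l\pi_l\ln\frac{\pi_l}{y_l}-s\sum_l\xi_l\le aP-sP\ln P-s\sum_l\xi_l .$$

Add the two inequalities. □

The next lemma treats one sign of Step 4. An index $t$ on a state variable denotes its value at the start of round $t$. By construction, $0<w_t\le m_t\le m_{t+1}$.

**Lemma 3.** *Fix a sign, omit it from $w,m,\tau,\beta$, and let $h_t=\pm(1-P_t)$. For every $d\ge0$, with $v=\delta+d$,*

$$\sum_{t=1}^T\big[h_t(v-w_t)-w_tE(P_t)\big]+\lambda m_{T+1}\le(\tau+2\lambda)\,d\ln\Big(1+\frac d\delta\Big)+\frac52\lambda\delta .$$

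**Proof.** We first show that

$$\tau(e^{h_t/\tau}-1)\le h_t+E(P_t). \tag{A.2}$$

Recall that $e^\zeta-1-\zeta\le\zeta^2$ for $\zeta\le1$. We bound the difference $\tau(e^{h_t/\tau}-1)-h_t$ in three cases.

- For the minus sign, $h_t/\tau=(P_t-1)/\ell\le1$, so the difference is at most $(P_t-1)^2/\ell$.
- For the plus sign and $P_t\le1$, it is at most $(P_t-1)^2$.
- For the plus sign and $P_t>1$, we have $e^{1-P_t}\le1/P_t$, so it is at most $1/P_t-2+P_t=(P_t-1)^2/P_t$.

In each case (A.1) gives (A.2). Since $\tilde w_t=w_te^{h_t/\tau}$, the $t$-th summand of the lemma is thus at most $vh_t-\tau(\tilde w_t-w_t)$.

In both branches of Step 4,

$$\tilde w_t=w_{t+1}\Big(\frac{m_{t+1}}{m_t}\Big)^{\beta-1},\qquad\tilde w_t\ge w_{t+1}+(\beta-1)(m_{t+1}-m_t).$$

These relations are trivial in the first branch. In the second, $w_{t+1}=m_{t+1}$ and $\tilde w_t=m_t(m_{t+1}/m_t)^\beta$, and the inequality is Bernoulli's.

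Write $w=w_{T+1}$ and $m=m_{T+1}$. As $\tau(\beta-1)=2\lambda$, telescoping gives

$$\sum_th_t=\tau\ln\frac w\delta+2\lambda\ln\frac m\delta,\qquad\sum_t\tau(\tilde w_t-w_t)\ge\tau(w-\delta)+2\lambda(m-\delta).$$

So the left side of the lemma is at most

$$\tau\Big[v\ln\frac w\delta-w+\delta\Big]+2\lambda\Big[v\ln\frac m\delta-\frac m2+\delta\Big].$$

Let $\rho=v/\delta=1+d/\delta$. The first bracket is largest at $w=v$, where it equals

$$d\ln\rho+\delta(\ln\rho-\rho+1)\le d\ln\rho.$$

The second is largest at $m=2v$, where it equals

$$d\ln\rho+\delta\big(\ln\rho-(1-\ln2)\rho+1\big)\le d\ln\rho+\delta\ln\frac1{1-\ln2}\le d\ln\rho+\frac54\delta .$$

The lemma follows. □

**Proof of (4).** The widths $s_t$ are nondecreasing, so $M_{s_{t+1}}(S^{t+1})\le M_{s_t}(S^{t+1})$. Summing Lemma 2 over the rounds and using the lower bound on $M_s$, we get

$$\sum_{t,l}\pi^t_lu^t_l-\min_lS_l^{T+1}\le\lambda s_{T+1}-\sum_t\big[a_t(1-P_t)+s_tE(P_t)\big].$$

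Add $\Delta\sum_t(1-P_t)$ to both sides:

$$T\Delta-\min_lS^{T+1}_l+\sum_{t,l}\pi_l^t(u_l^t-\Delta)\le\sum_t\big[(1-P_t)(\Delta-a_t)-s_tE(P_t)\big]+\lambda s_{T+1}. \tag{A.3}$$

Apply Lemma 3 to both signs, with $d^\pm=\max\{\pm\Delta,0\}$, and add the results. We have

$$\Delta-a_t=(v^+-w_t^+)-(v^--w_t^-),\qquad s_t=m_t^++m_t^-\ge w_t^++w_t^-,\qquad E(P_t)\ge0.$$

Hence the right side of (A.3) is at most the client's bracket in (4).

Now sum (A.3) over the clients. The terms $\pi(u-\Delta)$, grouped by link and round, have a nonnegative sum by Lemma 1, so they can be dropped. Finally, concavity gives

$$g_i(x_i(T))-g_i(\hat x_i)\ge\frac1T\min_lS^{T+1}_{il}.$$

Dividing by $T$ proves (4). □

## Appendix B. Proof of Theorem 2

For any constant $u_0$, the map $u\mapsto u-\mu_k|u-u_0|$ is concave and nondecreasing, because $\mu_k\le1$. So each $g_i^k$ is continuous, concave and nondecreasing. Theorem 1 therefore applies at every stage, and every $x^k$ is feasible.

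Put $\gamma_k=\Gamma_{\mu_k}(x^k)$ for $0\le k\le K$. Then $\gamma_0\le R$. The objective of stage $k$ is

$$f_k(x)=f(x)-\mu_kD(x,x^{k-1}).$$

Let $x^\circ$ maximize $f_k$ over $X$.

*Step 1: the stage optimum is close.* We have $f_k(x^\circ)\ge f_k(x^{k-1})=f(x^{k-1})$ and $\mu_k-\mu_{k-1}=\mu/(2K)$. Hence

$$\gamma_{k-1}\ge f(x^\circ)-f(x^{k-1})-\mu_{k-1}D(x^\circ,x^{k-1})\ge\frac\mu{2K}D(x^\circ,x^{k-1}). \tag{B.1}$$

*Step 2: the stage is solved accurately.* For any $x\in X$, the quantities $\Delta_i$ of stage $k$ satisfy

$$|\Delta_i|\le2|g_i(x_i)-g_i(x_i^{k-1})|\le2R_i.$$

So each logarithm $\ln(1+|\Delta_i|/\delta_i)$ in (4) is at most $\ln(1+2/\varepsilon)$. Also, $L\ge e\ln L$ gives

$$\kappa\ln(1+2/\varepsilon)\ge(e+2)(\ln3)\ln L\ge5\ln L.$$

Let $\chi=\mu\varepsilon R/(8K)$. By (4) and the choice of $T$,

$$f_k(x)-f_k(x^k)\le\chi+\frac\mu{4K}D(x,x^{k-1})\qquad\text{for all }x\in X. \tag{B.2}$$

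Together with (B.1), this gives $f_k(x^\circ)-f_k(x^k)\le\chi+\gamma_{k-1}/2$.

*Step 3: moving the anchor.* By the triangle inequality for $D$, every $x'\in X$ satisfies

$$f(x')-f(x^k)-\mu_kD(x',x^k)\le f_k(x')-f_k(x^k)\le f_k(x^\circ)-f_k(x^k).$$

Thus $\gamma_k\le\gamma_{k-1}/2+\chi$. It follows that $\gamma_K\le2^{-K}R+2\chi\le\varepsilon R$. Since $\mu_K=\mu$, this is (5), and Proposition 1 supplies the weights.

*Step 4: total movement.* Take $x=x^{k-1}$ in (B.2). Since $\mu_k\ge\mu/2$,

$$\frac\mu2D(x^k,x^{k-1})\le f(x^k)-f(x^{k-1})+\chi .$$

Summing over $k$ and using the triangle inequality gives (6). □

## Appendix C. Proof of Corollary 2

(a) Use $x'$ in (2). Each client outside $A$ contributes a nonnegative term. The clients in $A$ together contribute at least $U_A(x')-U_A(x)-\mu(U_A(x')+U_A(x))$. Now apply (5).

(b) Let $x^*$ be optimal. Put $x'=(x+x^*)/2$ and $v_i=(g_i(x_i^*)-g_i(x_i))/(2\omega_i)$. Concavity of $\exp(g_i/\omega_i)$ and monotonicity of $g_i$ give

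$$g_i(x_i')-g_i(x_i)\ge\omega_i(v_i+\ln\cosh v_i),\qquad|g_i(x_i')-g_i(x_i)|\le2\omega_i|v_i| .$$

For $0\le y\le1$, with the convention $0\ln0=0$,

$$\sup_v\,(y|v|-\ln\cosh v)=\tfrac12\big[(1+y)\ln(1+y)+(1-y)\ln(1-y)\big]\le y^2,$$

where the last step uses $\ln(1\pm y)\le\pm y$. Taking $y=2\mu$ and using $x'$ in (2), we obtain

$$\varepsilon R\ge\sum_i\omega_i\big(v_i+\ln\cosh v_i-2\mu|v_i|\big)\ge\tfrac12\big(f^*-f(x)\big)-4\mu^2W .$$

(c) The point $x^*$ is optimal for the unit weights, and also for the weights $\theta_i=1-2\mu\,\mathrm{sign}(g_i(x_i^*)-g_i(x_i))$. This gives $f^*-f(x)\ge2\mu D(x,x^*)$. By (5), we also have $f^*-f(x)-\mu D(x,x^*)\le\varepsilon R$. Both claims follow. □

## Appendix D. Proof of Theorem 3

Let $r=(1-2\mu)/(1+2\mu)$. The function $\ln(1/r)$ is convex in $\mu$, vanishes at $0$, and equals $\ln3$ at $1/4$. Hence $r\ge e^{-5\mu}$.

Take $N=2T$ clients, each in its own flow, with $I=[0,1]$ and $g_i(x)=r^ix$. Links placed along a line impose

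$$x_1\le c,\qquad x_{i-1}+x_i\le1\quad(2\le i\le N),$$

where $c\in\{1/2,1\}$ is known only to the first link. Let $x^c_i=c$ for odd $i$, and $x_i^c=1-c$ for even $i$.

For a feasible $x$, let $\sigma_1,\dots,\sigma_N\ge0$ be the slacks of these constraints. Then $x^c_i-x_i=\sum_{k\le i}(-1)^{i-k}\sigma_k$. Consequently,

$$f(x^c)-f(x)=\sum_k\sigma_kr^k\frac{1-(-r)^{N-k+1}}{1+r},\qquad D(x,x^c)\le\sum_k\sigma_kr^k\frac{1-r^{N-k+1}}{1-r}.$$

Since $(1-r)/(1+r)=2\mu$, the point $x^c$ is optimal, and

$$f^*-f(x)\ge2\mu D(x,x^c),\qquad\Gamma_\mu(x)\ge\mu D(x,x^c). \tag{D.1}$$

By induction on $t$, after $t$ rounds only the states of clients $1,\dots,t$ can depend on $c$. So each client $i>T$ has the same output distribution in both instances, while $|x_i^1-x_i^{1/2}|=1/2$. The two expected distances $\mathbb E\,D(x,x^c)$ therefore sum to at least

$$\frac12\sum_{i=T+1}^{2T}r^i=\frac{R\,r^T}{2(1+r^T)}\ge\frac{R\,r^T}4 .$$

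One of them is at least $Rr^T/8$, and (D.1) gives (7). □
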